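# Detecting Uniform Degradation: A Two-Step Proof of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed reinforcement learning agent can be monitored through its rewards, which are correlated within each episode. Greenberg and Mannor (2021) showed that for normal rewards, a threshold on the weighted sum $\mathbf 1^\top\Sigma^{-1}X$ is an optimal test for a uniform drop in the mean. We prove their theorem at full strength from one identity and one inequality, with no lemma and no appeal to a theorem on hypothesis testing. No likelihood is maximized, and no likelihood-ratio threshold is computed. The inequality is the classical sign argument of Neyman and Pearson, so relative to the textbook derivation the proof saves steps but adds no new idea. The two other theorems of Greenberg and Mannor follow as short corollaries.

## 1. Introduction

When the environment of a trained agent changes, its rewards may fall, and the operator needs to know quickly. Averaging the rewards can waste much of the evidence, since some time-steps are far noisier than others and nearby time-steps are correlated.

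Greenberg and Mannor (2021) proposed to weight the rewards using the inverse of their covariance matrix. Their main theorem (Theorem 4.1, stated in full as Theorem D.1) says that the resulting **Uniform Degradation Test (UDT)** has maximal power when the rewards are normal and all the means drop by the same unknown amount.

Their proof maximizes the likelihood over the size of the drop. It then shows that the maximized ratio is monotone in the weighted sum in each of two regimes, and invokes the Neyman–Pearson lemma. A shorter proof is available from the textbook theory of monotone likelihood ratios. It rewrites the test as a likelihood-ratio test for each fixed drop and then applies the same lemma.

We compare UDT with an arbitrary competitor directly. **Up to a constant factor, degradation increases the density wherever UDT rejects and decreases it elsewhere.** Such a reweighting can only favor UDT.

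Sections 2 and 3 fix the notation and the model. Section 4 contains the complete proof and two consequences. Section 5 compares the proof with earlier ones.

The contribution is a self-contained proof whose only calculation is to read one cross term off a quadratic form. Its ingredients are classical. The simplification is substantial relative to the original proof and modest relative to the textbook one.

## 2. Preliminaries

**Tests:** A *test* is a measurable function $\varphi:\mathbb R^n\to[0,1]$, giving the probability of rejecting the null hypothesis $H_0$ at each observation. Randomized tests are thus included. The *size* of $\varphi$ is its expectation under $H_0$, and its *power* at an alternative is its expectation under that alternative. A *threshold-test* on a statistic $s$ rejects when $s<\kappa$, for a fixed $\kappa$.

**Optimality:** A test of size $\alpha$ is *optimal* if, at every alternative, its power is at least that of every test of size at most $\alpha$. Such a test also maximizes the worst-case power and every average of the power over the alternatives.

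**Notation:** We write $\mathbf 1$ for the all-ones column vector and $\Phi$ for the standard normal distribution function, and set $q_\alpha=\Phi^{-1}(\alpha)$.

## 3. Problem Setup

We use the model of Greenberg and Mannor.

**Setup 1 (Uniform degradation of a normal episodic signal).** The vector $X\in\mathbb R^n$ holds the first $n$ rewards of a sequence of independent episodes of length $T$. The last episode may be incomplete, and $n<T$ is allowed. Each episode has law $N(\mu_0-\epsilon\mathbf 1,\Sigma_0)$, where $\mu_0$ and the invertible covariance matrix $\Sigma_0$ are known. Given $\epsilon_0>0$, we test
$$H_0:\ \epsilon=0\qquad\text{against}\qquad H_A:\ \epsilon\ge\epsilon_0 .$$

Let $\mu\in\mathbb R^n$ be the periodic extension of $\mu_0$, and let $\Sigma$ be the covariance matrix of $X$. This matrix is block-diagonal, and each block is $\Sigma_0$ or a leading principal submatrix of $\Sigma_0$. Hence $\Sigma$ is positive definite, and $X$ has density
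$$
f_\epsilon(x)=\frac{1}{\sqrt{\det(2\pi\Sigma)}}\exp\!\Big(-\tfrac12\,(x-\mu+\epsilon\mathbf 1)^\top\Sigma^{-1}(x-\mu+\epsilon\mathbf 1)\Big). \tag{1}
$$
The proof uses nothing else about the episodes. We write $\beta_\epsilon(\varphi)=\int\varphi f_\epsilon$, so that $\beta_0(\varphi)$ is the size of $\varphi$.

## 4. Optimality of the Uniform Degradation Test

**Definition 4.1 (UDT).** Let $W=\mathbf 1^\top\Sigma^{-1}$ and $s(x)=Wx$. Given $\alpha\in(0,1)$, let $\kappa$ be the $\alpha$-quantile of $s(X)$ under $H_0$. UDT is the test $\varphi^*$ that equals $1$ where $s<\kappa$ and $0$ elsewhere.

Since $W\ne0$, the variable $s(X)$ is normal with positive variance. Therefore $\beta_0(\varphi^*)=\alpha$.

**Theorem 4.1 (Optimality of UDT; Greenberg and Mannor).** *In Setup 1, every test $\varphi$ with $\beta_0(\varphi)\le\alpha$ satisfies $\beta_\epsilon(\varphi)\le\beta_\epsilon(\varphi^*)$ for all $\epsilon>0$. In particular, UDT is optimal for every $\epsilon_0>0$.*

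*Proof.* When the exponent in (1) is expanded, the only term containing both $x$ and $\epsilon$ is $-\epsilon\mathbf 1^\top\Sigma^{-1}x=-\epsilon s(x)$. So, for some $c>0$ that does not depend on $x$,
$$
f_\epsilon(x)=c\,e^{\epsilon(\kappa-s(x))}f_0(x). \tag{2}
$$
Where $s<\kappa$, we have $\varphi^*-\varphi\ge0$ and the exponential is at least $1$. Elsewhere, $\varphi^*-\varphi\le0$ and the exponential is at most $1$. Thus multiplying $\varphi^*-\varphi$ by the exponential never decreases it, and
$$
\beta_\epsilon(\varphi^*)-\beta_\epsilon(\varphi)=\int(\varphi^*-\varphi)f_\epsilon\ \ge\ c\int(\varphi^*-\varphi)f_0=c\,\big(\alpha-\beta_0(\varphi)\big)\ \ge\ 0.\qquad\square \tag{3}
$$

This completes the proof of the main theorem. The rest of the section records its consequences.

**Uniqueness.** The exponential in (2) differs from $1$ outside the hyperplane $\{s=\kappa\}$. The first inequality in (3) is therefore strict unless $\varphi=\varphi^*$ almost everywhere. So UDT is the only optimal test, up to null sets.

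**Exact power.** Put $\sigma^2=\mathbf 1^\top\Sigma^{-1}\mathbf 1$. Since $W\Sigma W^\top=W\mathbf 1=\sigma^2$, we have $s(X)\sim N(W\mu-\epsilon\sigma^2,\sigma^2)$. Hence
$$
\kappa=W\mu+\sigma q_\alpha,\qquad \beta_\epsilon(\varphi^*)=\Phi(q_\alpha+\epsilon\sigma). \tag{4}
$$

Greenberg and Mannor also show that, without normality, UDT is asymptotically at least as powerful as the simple mean (their Theorem 4.2). This is the case $w=\mathbf 1$ of the next statement. As in their proof, degradation means translating a fixed distribution of episodes.

**Corollary 4.2 (Asymptotic power without normality).** *Consider $K$ i.i.d. complete episodes from a fixed law with mean $\mu_0$ and invertible covariance matrix $\Sigma_0$. Weight the rewards of each episode by a nonzero $w\in\mathbb R^T$, and apply to the total a threshold-test whose size tends to $\alpha$ as $K\to\infty$. If every reward is lowered by $\epsilon/\sqrt K$, with $\epsilon>0$, then the power tends to*
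$$
\Phi\Big(q_\alpha+\frac{\epsilon\,w^\top\mathbf 1}{\sqrt{w^\top\Sigma_0w}}\Big)\ \le\ \Phi\Big(q_\alpha+\epsilon\sqrt{\mathbf 1^\top\Sigma_0^{-1}\mathbf 1}\Big). \tag{5}
$$
*Equality holds for the UDT weights $w=\Sigma_0^{-1}\mathbf 1$.*

*Proof sketch (complete proof in Appendix A).* The central limit theorem gives the limit. Both sides of (5) are exact powers of tests on a single normal episode, so Theorem 4.1 compares them.

Their third theorem concerns *partial degradation*. Here the mean is $\mu-\epsilon a$ for an unknown $a$ in a finite set of periodic $0$–$1$ vectors. They show that a particular test of size $\alpha$ comes within $O(\epsilon)$ of the maximal power, as $\epsilon\to0$ with the other parameters fixed (their Theorem 4.3). This is a special case of the following.

**Corollary 4.3 (Small degradations).** *Let $X\sim N(\mu-\epsilon a,\Sigma)$, where $\epsilon>0$ and $a$ belongs to a finite set $\mathcal A\subset\mathbb R^n$. Put $L=\max_{a\in\mathcal A}\sqrt{a^\top\Sigma^{-1}a/(2\pi)}$. Every test of size at most $\alpha$ has power at most $\alpha+L\epsilon$, and every test of size exactly $\alpha$ has power at least $\alpha-L\epsilon$. Hence every test of size $\alpha$ is within $2L\epsilon$ of the maximal power.*

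*Proof sketch (complete proof in Appendix A).* Replace $\mathbf 1$ by $a$ in Theorem 4.1 and in (4), and apply the result to both $\varphi$ and $1-\varphi$.

The $O(\epsilon)$ guarantee thus holds even for a test that ignores the data. The case for the partial degradation test of Greenberg and Mannor rests instead on its likelihood-ratio motivation and on their experiments.

## 5. Related Work

**The original proof** (Greenberg and Mannor, 2021, Appendix E) consists of a general likelihood-ratio formula, a lemma that solves a constrained minimization over $\epsilon\ge\epsilon_0$, a monotonicity argument in two regimes, and the Neyman–Pearson lemma. None of these results is used here.

Avoiding the maximization also removes a gap. The Neyman–Pearson lemma concerns two simple hypotheses, and it does not extend in general to a ratio maximized over a composite alternative. For example, take $X\sim N(\theta,1)$ and test $\theta=0$ against $\theta\in\{-1,1\}$. The maximized ratio rejects for large $|X|$. By the uniqueness shown in Section 4, this test is strictly less powerful at $\theta=-1$ than the one-sided test of the same size. Inequality (3) holds for each $\epsilon$ separately, so the issue does not arise.

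**The textbook proof** is the simplest earlier one that we know. Theorem 4.1 is an instance of the theory of monotone likelihood ratios (Karlin and Rubin, 1956; Lehmann and Romano, 2005, Chapter 3), and $s$ is the generalized matched filter of detection theory (Kay, 1998). Written out, that route has four steps:

1. Prove the Neyman–Pearson lemma.
2. Compute the normal likelihood ratio.
3. For each $\epsilon$, identify the half-space $\{s<\kappa\}$ with a set on which the ratio exceeds a threshold.
4. Observe that the resulting most powerful test does not depend on $\epsilon$.

Cohen, Rosenfeld and Kolter (2019, Lemmas 3 and 4) carry out the first three steps for isotropic covariance, and Cui (2026, Section 14.1.1) gives a concise recent account of the method.

Our proof keeps the sign argument from step 1 and the cross term from step 2. Placing $\kappa$ inside the exponent of (2) absorbs step 3, with a constant $c$ that is never evaluated. Fixing the test before $\epsilon$ absorbs step 4. The sign argument belongs to Neyman and Pearson (1933), and $c$ plays the role of their threshold. The proof is therefore a compression of the classical one. We did not find a conceptually different argument that is simpler still.

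**Shifts of Gaussian measures** give another view of the same facts. Identity (2) is the finite-dimensional form of the formula of Cameron and Martin (1944). For non-randomized tests, Theorem 4.1 together with (4) is the upper bound in the Gaussian shift inequality of Kuelbs and Li (1998). Combining the Cameron–Martin formula with a comparison to a half-space is a standard way to obtain such bounds.

**Other proofs of the Neyman–Pearson lemma** can replace step 1. Tabri (2026), for instance, derives the lemma from duality for partial matchings. That approach explains how the optimal test arises, but it needs more machinery than verifying a test that is already given.

## 6. Summary

A uniform drop in the mean of a normal signal multiplies its density by a constant times $e^{\epsilon(\kappa-s)}$. The exponential is at least $1$ where UDT rejects and at most $1$ elsewhere, and one integration then gives optimality. The argument covers every signal length, invertible covariance matrix, level and degradation size, and it allows randomized competitors. It also gives uniqueness and leads quickly to the two companion theorems.

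## Appendix A. Proofs of the Corollaries

**Proof of Corollary 4.2.** Let $Y_1,\dots,Y_K$ be the episodes before degradation, and put
$$v=\sqrt{w^\top\Sigma_0w},\qquad Z_K=\frac{1}{v\sqrt K}\sum_{k=1}^K w^\top(Y_k-\mu_0).$$
Under $H_0$, the test rejects when $Z_K<z_K$ for some number $z_K$. By the central limit theorem, $P(Z_K<z)\to\Phi(z)$. The convergence is uniform in $z$ because $\Phi$ is continuous. Since the size tends to $\alpha$, it follows that $z_K\to q_\alpha$.

The degradation lowers the standardized statistic by exactly $\epsilon w^\top\mathbf 1/v$. The power is therefore $P(Z_K<z_K+\epsilon w^\top\mathbf 1/v)$, which tends to the left side of (5).

Now take a single normal episode $X\sim N(\mu_0-\epsilon\mathbf 1,\Sigma_0)$. The threshold-test of size $\alpha$ on $w^\top X$ has power equal to the left side of (5). By Theorem 4.1 and (4) with $n=T$, this is at most the right side. For $w=\Sigma_0^{-1}\mathbf 1$ the test is UDT itself, so equality holds. $\square$

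**Proof of Corollary 4.3.** If $a=0$, power equals size and both bounds hold. Otherwise, put $\sigma_a^2=a^\top\Sigma^{-1}a$. The proofs of Theorem 4.1 and (4) use no property of the vector $\mathbf 1$ except that it is nonzero, so they apply with $a$ in its place. Since $\Phi'\le1/\sqrt{2\pi}$, every test of size at most $\alpha$ has power at most
$$\Phi(q_\alpha+\epsilon\sigma_a)\le\alpha+\frac{\epsilon\sigma_a}{\sqrt{2\pi}}\le\alpha+L\epsilon .$$
If $\varphi$ has size exactly $\alpha$, then $1-\varphi$ has size $1-\alpha$. By the same bound at level $1-\alpha$, the power of $1-\varphi$ is at most $1-\alpha+L\epsilon$. Hence the power of $\varphi$ is at least $\alpha-L\epsilon$. $\square$
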